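# When Can Convex Separable Quadratic Optimization Problems Be Solved in Linear Time?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Megiddo and Tamir showed that a separable convex quadratic program with $n$ boxed variables and a fixed number of linear constraints can be solved exactly in $O(n)$ operations. We prove, unconditionally, that this becomes impossible once a single constraint is quadratic. Every deterministic or randomized algorithm based on rational operations and comparisons needs $\Omega(n\log\log n)$ steps to identify the active bounds, although a proposed answer can be checked in $O(n)$ steps. Comparing the optimal value with a given number, or identifying the active set under two constraints, needs $\Omega(n\log n)$ steps. For any fixed number of constraints, linear time is possible exactly when the ratios of constraint curvature to objective curvature come from a finite set. A corresponding dichotomy holds for nonlinear resource allocation. When linear operations are free, we solve the single-constraint active set problem at cost $O(n\sqrt{\log n})$ and show that the $n\log n$ bound for its optimal value is tight.

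## 1 Introduction

We study the exact solution of the problem

$$
\begin{aligned}
\min_{y\in\mathbb R^n}\quad & f(y)=\sum_{j=1}^n(\delta_jy_j^2+\alpha_jy_j)\\
\text{s.t.}\quad & g_i(y)=\sum_{j=1}^n(\theta_{ij}y_j^2+\beta_{ij}y_j)+\sigma_i\le0,\quad i=1,\dots,m,\\
& l\le y\le u,
\end{aligned}
\tag{SQPQC}
$$

where $m$ is fixed and $n$ is large. We adopt the standing assumptions of Li, Wu, Lu, Deng and Fang [12].

- Assumption 1: $\delta_j>0$ and $\theta_{ij}\ge0$ for all $i,j$.
- Assumption 2: some $\hat y$ with $l<\hat y<u$ satisfies $g_i(\hat y)<0$ for all $i$.

The optimal solution $y^*$ is unique, but it is usually irrational even for rational data. We therefore consider two questions with discrete answers.

- **(AS)** Which bounds and constraints hold with equality at $y^*$?
- **(TH)** Given $\tau\in\mathbb R$, is $f(y^*)\le\tau$?

For linear constraints, both questions can be answered in linear time. Brucker [3] proved this for one constraint. Megiddo and Tamir [17] proved it for any fixed number, using the multidimensional search of [16]. Recently, Cui, Li and Miao [7] obtained a Tardos-type bound for arbitrarily many linear constraints.

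For quadratic constraints, Li et al. [12] point out that the method of [17] no longer applies, and they develop an iterative dual method instead. The same difficulty is familiar in nonlinear resource allocation [20, 22]. Binary search over the breakpoints of the dual function takes $O(n\log n)$ operations. This drops to $O(n)$ when the variables whose status is already known can be summarized by a bounded number of running sums.

It is natural to ask whether some other method achieves linear time when no such summary exists. The lower bounds we know of do not answer this. Hochbaum's algebraic lower bound [11] concerns the dependence on the accuracy, and worst-case examples such as those in [14] concern particular algorithms. To our knowledge, no lower bound superlinear in $n$ was known for these problems.

We answer the question as follows. Let $\{0,1\}\subseteq K\subseteq[0,\infty)$, and consider the instances in which every ratio $\theta_{ij}/\delta_j$ lies in $K$. The unrestricted problem has $K=[0,\infty)$.

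| Instances | (AS) | (TH) |
|---|---|---|
| $K$ finite, $m$ fixed | $O(n)$ | $O(n)$ |
| $K$ infinite, $m=1$ | $\Omega(n\log\log n)$ and $O(n\sqrt{\log n})^\dagger$ | $\Omega(n\log n)$ and $O(n\log n)^\dagger$ |
| $K$ infinite, $m\ge2$ | $\Omega(n\log n)$ | $\Omega(n\log n)$ |

The bounds marked $\dagger$ do not count additions, subtractions or multiplications by constants. All lower bounds hold even with these operations free, and even for randomized algorithms.

The main difficulty is (AS) for $m=1$. There are $2^{O(n)}$ possible answers, and each can be verified in $O(n)$ operations. Hence counting the connected components of the answer classes, as in Ben-Or's method [2], gives nothing superlinear. Our proof charges the algorithm for not knowing the answer in advance. We place the breakpoints in nested clusters and show that the computation paths leading into the subclusters of one cluster are expensive when taken together. Averaging then produces a single expensive path.

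Several ingredients have classical origins. The counting step builds on Milnor [18], Ben-Or [2] and the derivative method of Baur and Strassen [1], who proved superlinear bounds for evaluating power sums and discriminants. The principle that a decision procedure must compute a multiple of the equation of a boundary appears in [5, 13]. Nested infinitesimals and leading terms are used for randomized lower bounds in [10].

Section 2 treats one constraint, Section 3 treats several constraints and completes the classification, and Section 4 concludes. Logarithms in complexity bounds are to base 2.

## 2 Separable quadratic optimization with a single constraint

Write (SQPQC1) for the case $m=1$, and drop the index $i$. Subsection 2.1 collects the tools, Subsections 2.2 and 2.3 treat (AS), and Subsection 2.4 treats (TH).

### 2.1 Existing results and the computational model

For $\lambda\ge0$, the minimizer of $f+\lambda g$ over the box is

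$$
y_j(\lambda)=\max\Big\{l_j,\ \min\Big\{u_j,\ -\frac{\alpha_j+\lambda\beta_j}{2(\delta_j+\lambda\theta_j)}\Big\}\Big\}.
$$

The function $G(\lambda)=g(y(\lambda))$ is continuous and nonincreasing, and it is the derivative of the concave dual function $D$. If $G(0)\le0$, then $y^*=y(0)$. Otherwise $G$ has a zero $\lambda^*$, and $y^*=y(\lambda^*)$; see [12, 15]. Each variable has at most two *breakpoints*, at which it reaches or leaves a bound.

An *algebraic computation tree* is a finite rooted tree. A computation node applies one of $+,-,\times,/$ to inputs, real constants or earlier values. A test node branches three ways on the sign of such a value. The leaves carry answers, and no valid instance causes a division by zero. For each $n$, an algorithm of bounded running time that accesses its data through these operations unfolds into such a tree.

The *cost* of a path is its number of tests, divisions and multiplications, not counting multiplications by constants. The cost of a tree is the largest cost of a path. A *randomized algorithm* is a probability distribution on finitely many trees that answers every instance correctly with probability at least $2/3$. Its cost is the largest cost of these trees.

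A *straight-line program* is a tree without tests, regarded as computing rational functions. Call a real polynomial $P$ *$s$-simple* if

$$P=\kappa R_1^{m_1}\cdots R_r^{m_r},\qquad \kappa\ne0,\quad r\le s,\quad m_i\in\mathbb Z_{\ge0},$$

where the $R_i$ are nonzero rational functions computed by one straight-line program of cost at most $s$, and every divisor used by that program is among the $R_i$. The exponents are unrestricted. Let $\mathcal C(s)$ be the set of polynomials that are locally uniform limits of $s$-simple polynomials.

These polynomials arise from trees as follows. Suppose that the inputs of a tree are computed from variables $x$ by a straight-line program. Discard any node that divides by the zero function, together with its descendants, since no valid instance reaches it. Every remaining value has the form $A/M$, where $A,M$ are polynomials and $M$ is a product of powers of earlier divisors. This form is clearly preserved by sums and products. It is preserved by division by $S=A'/M'$ because $A'=SM'$.

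For a test on a nonzero rational function $R=A/M$, we call $P=AM=RM^2$ its *test polynomial*. Its sign gives the outcome whenever the test is reached. Tests on the zero function have a fixed outcome and will be ignored. If the input program and the union of the paths to several tests have total cost $s$, then the product of their test polynomials is $s$-simple.

The *lowest coefficient* of a nonzero polynomial or rational function with respect to a variable $t$ is the first nonzero coefficient of its Laurent expansion at $t=0$.

**Proposition 2.1.**

(a) *The class $\mathcal C(s)$ is closed under invertible affine changes of variables, under substituting a real number for a variable, and under taking lowest coefficients. Multiplication by a polynomial computable at cost $s'$ maps it into $\mathcal C(s+s'+1)$.*

(b) *Let $Q\in\mathcal C(s)$ be a nonzero polynomial on $\mathbb R^q$. Suppose that $Q$ vanishes on the boundaries of $\nu$ pairwise disjoint, nonempty, bounded open sets. Then $\nu\le3^{q+3s}$.*

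*Proof.* (a) The claims about affine changes and products follow from the definition. If $P(x,t)$ is $s$-simple, then so is $P(x,t_0)$ for all but finitely many $t_0$. Taking limits gives the claim about substitution. A lowest coefficient has the form $\lim_{t\to0}t^{-e}P(x,t)$, so it also lies in $\mathcal C(s)$.

(b) Choose an $s$-simple polynomial $P=\kappa\prod R_i^{m_i}$ so close to $Q$ that, for each of the given sets $\Omega$,

$$\max_{\overline\Omega}|P|>\max_{\partial\Omega}|P|.$$

Let $U$ be the open set where the program is defined and all $R_i$ are nonzero. Its complement has measure zero. The map $\Gamma=\nabla P/P$ is smooth on $\{P\ne0\}$. By Sard's theorem, it has arbitrarily small regular values $a$ that are not attained outside $U$.

For a sufficiently small such $a$, the maximum of $|P(x)|e^{-a\cdot x}$ over each $\overline\Omega$ is attained in $\Omega$. Hence $Z=\{x\in U:\Gamma(x)=a\}$ has at least $\nu$ isolated points.

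Introduce a variable $v_k$ for each charged operation of the program. This operation is described by an equation $e_k(x,v)=0$, where

$$e_k=v_k-\ell_k\ell_k'\qquad\text{or}\qquad e_k=v_k\ell'_k-\ell_k,$$

and $\ell_k,\ell_k'$ are affine in $x,v_1,\dots,v_{k-1}$. Each $R_i$ is given by an affine form $r_i(x,v)$. Consider the following system in $(x,v,\rho,\mu)$, with gradients taken in $(x,v)$:

$$
e_k=0,\qquad \rho_ir_i=1,\qquad \sum_i m_i\rho_i\nabla r_i-\sum_k\mu_k\nabla e_k=(a,0).
$$

The first two groups of equations say that $x\in U$, and they determine $v$ and $\rho$. The matrix $\partial e/\partial v$ is triangular with nonzero diagonal, so the $v$-components of the last equation determine $\mu$. By the chain rule, its $x$-components then say that $\Gamma(x)=a$. Thus the solution set is homeomorphic to $Z$.

Milnor's theorem [18] says that a real algebraic set in $\mathbb R^p$ defined by equations of degree at most two has at most $2\cdot3^{p-1}$ connected components. Here $p\le q+3s$. ∎

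### 2.2 The lower bound for the active set

We first show that it is expensive to test many different sums at once.

**Proposition 2.2.** *Let $\psi_1,\dots,\psi_r$, $r\ge3$, be linearly independent continuous functions on an interval $J$. Put $F_a(b)=\sum_{j=1}^N\psi_a(b_j)$ and $k=\lfloor(r-1)/2\rfloor$. Let $Q(b,z)\in\mathcal C(s)$ be a nonzero polynomial on $\mathbb R^N\times\mathbb R^r$ that vanishes whenever $b\in J^N$ and $z_a=F_a(b)$ for some $a$. Then*

$$k^N\le(N+1)^k\,3^{N+r+3s+3}.$$

*Proof.* By linear independence, there are points $\zeta_1<\dots<\zeta_r$ in $J$ for which the matrix $(\psi_a(\zeta_h))$ is invertible. We can therefore choose $\gamma\in\mathbb R^r$ so that $\psi=\sum_a\gamma_a\psi_a$ satisfies $\psi(\zeta_h)>1$ for odd $h$ and $\psi(\zeta_h)<0$ for even $h$. These conditions are open, so we may take every $\gamma_a\ne0$.

For $h=1,\dots,k$, let $J_h=(\zeta_{2h-1},\zeta_{2h+1})$ and $\mu_h=\min_{J_h}\psi<0$. At least $k^N/(N+1)^k$ maps $\pi:\{1,\dots,N\}\to\{1,\dots,k\}$ have the same fibre sizes, and hence the same value $\mu=\sum_j\mu_{\pi(j)}$. For each of them, define

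$$
\Omega_\pi=\big\{(b,z):\ b_j\in J_{\pi(j)}\ \forall j,\quad \gamma_a(z_a-F_a(b))>0\ \forall a,\quad \gamma\cdot z<\mu+1\big\}.
$$

These sets are open and pairwise disjoint. The identity

$$\sum_a\gamma_a(z_a-F_a(b))=\gamma\cdot z-\sum_j\psi(b_j)$$

shows that they are nonempty, by taking each $b_j$ to be a minimizer. It also shows that they are bounded, since each summand on the left lies in $(0,1)$.

On $\overline{\Omega}_\pi$ we have $\sum_j\psi(b_j)\le\mu+1$, so no $b_j$ is an endpoint of $J_{\pi(j)}$. At a boundary point, one of the other defining inequalities must therefore be an equality. Thus $(\gamma\cdot z-\mu-1)Q\in\mathcal C(s+1)$ vanishes on every $\partial\Omega_\pi$. Apply Proposition 2.1(b). ∎

The lower bound applies to a wider class of resource allocation problems. A *rational family* consists of open intervals $I,J$, a strictly increasing function $\chi:I\to(0,\infty)$, and functions $f(y,b)$, $g(y,b)$, $Y(\lambda,b)$ with the following properties.

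1. For $b\in J$, the function $Y(\cdot,b)$ is strictly decreasing on $I$.
2. On the interval $Y(I,b)$, both $f(\cdot,b)$ and $g(\cdot,b)$ are convex, and $Y(\lambda,b)$ is the unique minimizer of $f(\cdot,b)+\chi(\lambda)g(\cdot,b)$.
3. The function $Y$, its inverse with respect to $\lambda$, and the *consumption function* $\varphi(\lambda,b)=g(Y(\lambda,b),b)$ are rational in their two arguments, with denominators that do not vanish on their domains.

Adding the optimality inequalities for two values of $\lambda$ shows that $\varphi(\cdot,b)$ is strictly decreasing. The associated problem is

$$
\min\ \sum_{j=1}^n\omega_jf(y_j,b_j)\quad\text{s.t.}\quad\sum_{j=1}^n\omega_jg(y_j,b_j)\le c,\quad l\le y\le u.
\tag{RA}
$$

Its inputs are $\omega_j>0$, $b_j\in J$, bounds $l_j<u_j$ in $Y(I,b_j)$, and a budget $c>\sum_j\omega_jg(l_j,b_j)$. We call the family *aggregable* if the functions $\varphi(\cdot,b)$, $b\in J$, span a finite-dimensional space.

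Our main example has $I=J=(0,\infty)$, $\chi(\lambda)=\lambda$, and

$$
f=y^2-2y,\qquad g=by^2,\qquad Y=\frac1{1+\lambda b},\qquad\varphi=\frac b{(1+\lambda b)^2}.
\tag{2.1}
$$

It gives instances of (SQPQC1) that satisfy Assumptions 1 and 2 and have $\theta_j/\delta_j=b_j$. It is not aggregable, because different values of $b$ give different poles. The same holds for water-filling with prices, where $f=by-\ln y$, $g=y$ and $\varphi=1/(\lambda+b)$.

**Theorem 2.3.** *Consider a rational family that is not aggregable, and an infinite set $K\subseteq J$. For all sufficiently large $n$, every randomized algorithm that solves (AS) for the instances of (RA) with all $b_j\in K$ has cost greater than $\frac1{40}\,n\log\log n$.*

*Proof.* Put

$$B=\big\lceil\sqrt{\log n}\,\big\rceil,\qquad d=\Big\lfloor\frac{\log(n/4)}{\log B}\Big\rfloor,\qquad N=n-B-B^d\ge\frac n2 .$$

Suppose, for a contradiction, that some algorithm has cost $T\le\frac1{20}n\log B$.

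*Step 1: the instances.* Since the family is not aggregable, the $B\times B$ determinant $\det(\varphi(\lambda_a,b_h))$ is a nonzero rational function. As $K$ is infinite, we can fix $\bar b_1,\dots,\bar b_B\in K$ for which the functions $\varphi(\cdot,\bar b_h)$ are linearly independent. Fix $\lambda^-<\xi<\lambda^+$ in $I$ such that their Wronskian is nonzero at $\xi$.

We use words over $\{1,\dots,B\}$, and order words of equal length lexicographically. Let $\varepsilon_1,\dots,\varepsilon_d$ be variables. For a word $v$ of length $i\le d$, put

$$x_v=\xi+v_1\varepsilon_1+\dots+v_i\varepsilon_i .$$

The instances have three kinds of variables:

- $N$ variables with weight 1 and parameters $b_1,\dots,b_N$;
- $B$ variables with weights $\omega_1,\dots,\omega_B$ and parameters $\bar b_1,\dots,\bar b_B$;
- one *marker* for each word $w$ of length $d$, with weight 1 and parameter $\bar b_1$.

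A variable with parameter $b$ has upper bound $Y(\lambda^-,b)$. Its lower bound is $Y(\lambda^+,b)$, except that marker $w$ has lower bound $Y(x_w,\bar b_1)$. All inputs can be computed from $(b,\omega,c,\varepsilon)$ at cost at most $C_0n$, where $C_0$ depends only on the family.

For a word $w$ of length $d$, let $\lambda_w=x_w+\varepsilon_d/2$. *Instance $w$* has the budget

$$
c_w=\sum_{j=1}^N\varphi(\lambda_w,b_j)+\sum_{h=1}^B\omega_h\varphi(\lambda_w,\bar b_h)+\sum_{w'\le w}\varphi(x_{w'},\bar b_1)+\sum_{w'>w}\varphi(\lambda_w,\bar b_1).
$$

Suppose that the $\varepsilon_i$ are small and positive, with $B\varepsilon_{i+1}\le\varepsilon_i$. Then all $x_w$ and $\lambda_w$ lie in $(\lambda^-,\lambda^+)$, and the $x_w$ increase with $w$, with gaps of at least $\varepsilon_d$. The unique minimizer of the Lagrangian with multiplier $\chi(\lambda_w)$ consumes exactly $c_w$, so it is the optimal solution of instance $w$. Marker $w'$ is at its lower bound precisely when $w'\le w$. Hence the $B^d$ instances have distinct answers.

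Let $v$ have length $i<d$, and let $w$ extend $v$. Setting $\varepsilon_{i+1}=\dots=\varepsilon_d=0$ in $c_w$ gives

$$
c_v=\sum_{j=1}^N\varphi(x_v,b_j)+\sum_{h=1}^B\omega_h\varphi(x_v,\bar b_h)+H_v(\varepsilon_1,\dots,\varepsilon_i).
\tag{2.2}
$$

Here a marker whose prefix of length $i$ is $v'$ contributes $\varphi(x_{\min(v,v')},\bar b_1)$ to $H_v$. Thus $c_v$ does not depend on $w$. For every letter $a$, the function $c_{va}$ is regular at $\varepsilon_{i+1}=0$ and takes the value $c_v$ there.

*Step 2: tests that detect a cluster.* Let $P(b,\omega,c,\varepsilon)$ be a test polynomial of one of the trees. Put $P^{(d)}=P$, and let $P^{(i-1)}$ be the lowest coefficient of $P^{(i)}$ with respect to $\varepsilon_i$. For a word $v$ of length $i$, define

$$P_v=P^{(i)}\big|_{c=c_v}.$$

We say that the test *detects* $v$ if $P_v$ is the zero function.

For $i<d$, we have $P^{(i+1)}=\varepsilon_{i+1}^e\big(P^{(i)}+\varepsilon_{i+1}\tilde P\big)$ for some $e\ge0$ and some polynomial $\tilde P$. Substituting $c=c_{va}$ gives

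$$
P_v\ne0\ \Longrightarrow\ P_{va}\ne0,\text{ and its lowest coefficient in }\varepsilon_{i+1}\text{ is }P_v.
\tag{2.3}
$$

In particular, a test that detects $va$ also detects $v$.

We now fix numerical values. Let $A$ range over the numerators and denominators of the finitely many nonzero functions $P_v$ arising from all the trees. Choose $b\in K^N$ and $\omega>0$ so that every $A^{(0)}$ is nonzero. Then choose $\varepsilon_1,\dots,\varepsilon_d>0$ in turn, so small that Step 1 applies and every $A^{(i)}$ has the sign of $A^{(i-1)}$.

By (2.3), if $P_v\ne0$, then $P_w$ has the sign of $P_v$ for every $w$ extending $v$. So all instances extending $v$ follow the same path until they reach a test that detects $v$.

By averaging, one of the trees answers at least two thirds of the $B^d$ instances correctly. Fix this tree. Call a word $v$ of length less than $d$ *live* if its common path reaches a test that detects $v$. Let $\mathsf t(v)$ be the first such test, and let $T(v)$ be the cost of the path up to and including it. We record two facts.

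- If $v$ is not live, all instances extending $v$ reach the same leaf, so at most one of them is answered correctly.
- If $va$ is live, then $v$ is live, and $\mathsf t(va)$ equals $\mathsf t(v)$ or lies below it.

*Step 3: the children of a cluster are jointly expensive.* Let $v$ have length $i\le d-2$, and let $\mathcal A$ be the set of letters $a$ for which $va$ is live. Call $v$ *rich* if $|\mathcal A|\ge B/2$. We claim that every rich word satisfies

$$
\Delta:=\sum_{a\in\mathcal A}\big(T(va)-T(v)\big)\ge n.
\tag{2.4}
$$

The paths to the tests $\mathsf t(va)$ share their part up to $\mathsf t(v)$. Hence the product $P$ of their test polynomials is $s$-simple for some $s\le C_0n+T+\Delta$. By Proposition 2.1(a), $Q=P^{(i+1)}$ is a nonzero element of $\mathcal C(s)$. Taking lowest coefficients is multiplicative, so $Q$ vanishes identically under each substitution $c=c_{va}$, $a\in\mathcal A$.

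These are identities of rational functions, so we may use them away from the numerical values chosen in Step 2. Consider the $B\times B$ matrix

$$\Phi=\big(\varphi(x_{va},\bar b_h)\big)_{a,h}.$$

Its determinant is a nonzero function of $\varepsilon_1,\dots,\varepsilon_{i+1}$. Indeed, at $\varepsilon_1=\dots=\varepsilon_i=0$, Taylor expansion shows that its coefficient of $\varepsilon_{i+1}^{B(B-1)/2}$ is a nonzero multiple of the Wronskian at $\xi$.

Assign small real values to $\varepsilon_1,\dots,\varepsilon_{i+1}$, and a real value to $c$, so that $\Phi$ is invertible and $Q$ remains nonzero. Replace $\omega$ by the affine coordinates

$$z_a=c-H_{va}-\sum_h\omega_h\varphi(x_{va},\bar b_h),\qquad a=1,\dots,B.$$

Finally, assign values to the $z_a$ with $a\notin\mathcal A$, again keeping $Q$ nonzero.

By (2.2), Proposition 2.2 applies to the functions $\psi_a=\varphi(x_{va},\cdot)$, $a\in\mathcal A$. They are linearly independent because $\Phi$ is invertible. Since $N\ge n/2$ and $B/4-1\le k\le B$, we obtain

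$$3s\log3\ge\tfrac12n\log B-O(n).$$

As $6\log3<10$, this gives $s\ge\frac1{10}n\log B$ for large $n$. Therefore $\Delta\ge\frac1{20}n\log B-C_0n\ge n$, which proves (2.4).

*Step 4: an expensive path.* Choose a word $w$ of length $d$ uniformly at random, and let $w^i$ be its prefix of length $i$. By the two facts in Step 2, for every $i<d$,

$$\Pr[w^i\text{ is live}]\ge\Pr[w^{d-1}\text{ is live}]\ge\frac23-\frac1B\ge\frac12 .$$

For $i\le d-2$, we also have

$$\Pr[w^i\text{ is live but not rich}]\le2\Pr[w^i\text{ is live and }w^{i+1}\text{ is not}].$$

The events on the right are disjoint for different $i$. Hence the expected number of rich prefixes is at least $(d-1)/2-2$.

For $i\le d-2$, let $X_i=T(w^{i+1})-T(w^i)$ if $w^{i+1}$ is live, and let $X_i=0$ otherwise. Then $X_i\ge0$ and $\sum_iX_i\le T$. By (2.4), the conditional expectation of $X_i$ given a rich prefix $w^i$ is at least $n/B$. Thus

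$$T\ge\frac{(d-5)n}{2B}=\Omega\Big(\frac{n\sqrt{\log n}}{\log\log n}\Big).$$

For large $n$, this contradicts $T\le\frac1{20}n\log B$. Since $\log B\ge\frac12\log\log n$, the theorem follows. ∎

For the family (2.1) with $K=\mathbb Q_{>0}$, the hard instances can be chosen rational. The bound therefore also applies to algorithms that are only required to work on rational data. These instances may have very long encodings, and the theorem makes no claim about approximation to a fixed tolerance.

### 2.3 The solution algorithm for the active set

For (RA), define $G(\lambda)$ as the consumption of the Lagrangian minimizer over the box, minus $c$. For both (RA) and (SQPQC1), $G$ is then a constant plus $n$ terms. Each term has at most two breakpoints, and its pieces are rational functions of bounded degree.

We first check, in $O(n)$ operations, whether the minimizer of the objective over the box is feasible. If it is not, it suffices to find either a zero of $G$, or an open interval that contains a zero and no breakpoint. Either outcome determines the active set.

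During the search, call a variable *settled* if it has no breakpoint inside the current interval. The following procedure stops whenever it finds a zero of $G$.

**Algorithm 1.**

1. Put $k=2^{\lceil\sqrt{\log n}\,\rceil}$. Perform $\log k$ bisection steps, each at the median of the remaining breakpoints. Sort the breakpoints that remain, and remove duplicates.
2. Divide the settled variables into blocks of size at most $k$. Write the sum of the terms of each block as one fraction in $\lambda$. Keep these blocks fixed from now on.
3. Choose $k$ remaining breakpoints equally spaced in rank, or all of them if fewer remain. Let $E$ be the monic polynomial with these roots.
4. Add the block fractions, reducing numerators and denominators modulo $E$. Evaluate the resulting numerator and denominator at the chosen points. Add the terms outside the blocks directly.
5. Use the resulting signs of $G$ to shrink the interval. If it still contains a breakpoint, return to Step 3.

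Let $\mathsf M(k)$ bound the work needed to multiply two polynomials of degree $k$. As usual, assume that $\mathsf M(k)/k$ is nondecreasing and $\mathsf M(2k)=O(\mathsf M(k))$. Division with remainder in degree $O(k)$ then takes $O(\mathsf M(k))$ work [9, Chapter 9].

**Proposition 2.4.** *Algorithm 1 solves (AS) for (SQPQC1), and for (RA) over any rational family, with work $O\big(n\sqrt{\log n}\;\mathsf M(k)/k\big)$. In particular, its cost is $O(n\sqrt{\log n})$.*

*Proof.* Reduction modulo $E$ preserves values at the chosen points, and no denominator vanishes there. So the algorithm evaluates $G$ correctly.

Step 1 takes $O(n\log k)$ work and leaves at most $2n/k$ unsettled variables. Balanced addition performs Step 2 with $O((n/k)\mathsf M(k)\log k)$ work.

In each later round, the modular arithmetic takes $O((n/k)\mathsf M(k))$ work. Forming $E$ and evaluating the final fraction take $O(k^2)=O(n)$, and the terms outside the blocks take $O(n)$. Each round divides the number of remaining breakpoints by at least $k$, so there are $O(\sqrt{\log n})$ rounds.

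In the cost measure, evaluation and interpolation at fixed points give $\mathsf M(k)=O(k)$. ∎

If all operations are counted, the classical fast Fourier transform gives $O(n\log n)$. A bound $\mathsf M(k)=O(k(\log k)^{1-\eta})$, as follows for some $\eta>0$ from the transform reported in [19], gives $O(n(\log n)^{1-\eta/2})$. No other statement in this paper depends on [19].

**Corollary 2.5.** *For a rational family, (AS) for (RA) can be solved in $O(n)$ operations if and only if the family is aggregable.*

*Proof.* Necessity is Theorem 2.3. Sufficiency is the classical median search [3, 20]. Fix a basis of the span of the functions $\varphi(\cdot,b)$. The coordinates of $\varphi(\cdot,b)$ can be computed from its values at a bounded number of fixed points. Store the total contribution of the settled variables as one coordinate vector and one constant. A median step then takes time proportional to the number of remaining breakpoints, and it halves that number. ∎

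### 2.4 The complexity of the optimal value

**Theorem 2.6.** *Let $K\subseteq[0,\infty)$ be infinite. For (SQPQC1) with all $\theta_j/\delta_j\in K$, the optimal cost of solving (TH) is $\Theta(n\log n)$. The lower bound holds for randomized algorithms, even under the promise $f(y^*)\ne\tau$.*

*Proof.* For the lower bound, consider

$$\min\ \sum_j(\delta_jy_j^2-2ty_j)\quad\text{s.t.}\quad\sum_jy_j^2\le r,\quad-1\le y_j\le1 .$$

The inputs are affine in $(t,\delta,r,\tau)$. Put

$$
r=\sum_j\frac{t^2}{(\delta_j+\lambda)^2},\qquad\tau=-\sum_j\frac{t^2}{\delta_j+\lambda}-\lambda r.
\tag{2.5}
$$

If $\delta_j>0$ and $0<t<\lambda$, then $y_j^*=t/(\delta_j+\lambda)$ and the optimal value is $\tau$.

Consider an algorithm of cost $T$. Some test polynomial $P(t,\delta,r,\tau)$ must vanish identically under the substitution (2.5). Otherwise, we could choose $0<t<\lambda$ and $1/\delta_j\in K\setminus\{0\}$ so that no test polynomial vanishes. Every tree would then give the same answer for thresholds slightly above and slightly below $\tau$, which is impossible.

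Let $Q(\delta,r,\tau)\in\mathcal C(T)$ be the lowest coefficient of $P$ with respect to $t$. We claim that $Q$ vanishes on the hyperplane $\delta_1=\delta_2$.

Take a point $(\delta^0,r^0,\tau^0)$ with $\delta_1^0=\delta_2^0\ne\delta_j^0$ for $j>2$ and with $\kappa=r^0\delta_1^0-\tau^0\ne0$. Such points are dense in the hyperplane. For small $t\ne0$, choose complex numbers $q_1,q_2$ with

$$q_1+q_2=\kappa,\qquad q_1^2+q_2^2=r^0t^2 .$$

As $t\to0$, they remain bounded and $q_1q_2\to\kappa^2/2\ne0$. Put $\lambda=-\delta_1^0$, $\delta_j=\delta_1^0+t^2/q_j$ for $j=1,2$, and $\delta_j=\delta_j^0$ for $j>2$. Then (2.5) gives

$$r=r^0+O(t^2),\qquad\tau=-\kappa+r^0\delta^0_1+O(t^2)=\tau^0+O(t^2).$$

The identity satisfied by $P$ also holds over $\mathbb C$. Dividing $P$ by its lowest power of $t$ and letting $t\to0$ gives $Q(\delta^0,r^0,\tau^0)=0$. This proves the claim, and the same argument applies to every pair of indices.

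Fix real $r,\tau$ for which $Q$ is a nonzero polynomial in $\delta$. Then $(1-\|\delta\|^2)Q\in\mathcal C(T+n+1)$ vanishes on the boundaries of the $n!$ sets

$$\{\delta:\ \|\delta\|<1,\ \delta_{\pi(1)}<\dots<\delta_{\pi(n)}\}.$$

Proposition 2.1(b) gives $n!\le3^{4n+3T+3}$, so $T=\Omega(n\log n)$.

For the upper bound, run the search of Subsection 2.3. If it finds an optimal multiplier explicitly, evaluate the optimal value. Otherwise it returns an interval, possibly unbounded, that contains $\lambda^*$. On the closure of this interval, $D(\lambda)-\tau=A(\lambda)/S(\lambda)$, where $S>0$ and both polynomials have degree $O(n)$. Balanced addition computes them at cost $O(n\log n)$.

If $A$ is the zero polynomial, then $f(y^*)=\tau$. If $A$ is positive at a finite endpoint, then $f(y^*)>\tau$. In the remaining case, concavity shows that $f(y^*)>\tau$ exactly when $A$ has two distinct roots in the closed interval. For an unbounded interval, this uses that $D(\lambda)\to-\infty$, which follows from Assumption 2.

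The roots can be counted by Sturm's theorem. The Knuth–Schönhage algorithm computes all Euclidean quotients of $A$ and its derivative at cost $O(n\log n)$; see [21] or [4, Chapter 3]. From these quotients, the Sturm sequence divided by its last term can be evaluated at the endpoints at cost $O(n)$. ∎

## 3 Separable quadratic optimization with several constraints

We now show that multidimensional search does work for quadratic constraints, provided that the settled variables can be aggregated. The argument follows the prune-and-search method of [8, 16, 17].

We use the cutting theorem [6] in the following form. For fixed $k$, given $N$ hyperplanes in $\mathbb R^k$, one can construct in $O(N)$ operations a subdivision into $O(1)$ possibly unbounded simplices, each of whose interiors meets at most $N/4$ of the hyperplanes.

**Proposition 3.1.** *Fix $m$ and a finite set $K\subseteq[0,\infty)$. For instances of (SQPQC) with all $\theta_{ij}/\delta_j\in K$, both (AS) and (TH) can be solved deterministically in $O(n)$ operations.*

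*Proof.* The dual function is $L(\lambda)=\sigma\cdot\lambda+\sum_jL_j(\lambda)$, where

$$
L_j(\lambda)=\min_{l_j\le y\le u_j}\big(A_j(\lambda)y^2+B_j(\lambda)y\big),\quad A_j=\delta_j+\sum_i\lambda_i\theta_{ij},\quad B_j=\alpha_j+\sum_i\lambda_i\beta_{ij}.
$$

It is concave and differentiable on $\mathbb R^m_+$. Its partial derivatives are $g_i(y(\lambda))$, where $y(\lambda)$ is the Lagrangian minimizer. By Assumption 2, its superlevel sets are compact, and every maximizer $\lambda^*$ satisfies $y(\lambda^*)=y^*$ and $L(\lambda^*)=f(y^*)$.

The status of variable $j$ is determined by the signs of the two affine functions $2l_jA_j+B_j$ and $2u_jA_j+B_j$. According to this status, $L_j$ is affine or equals $-B_j^2/(4A_j)$. All these pieces lie in the fixed finite-dimensional space

$$V=\operatorname{span}\Big\{\frac{p(\lambda)}{1+\kappa\cdot\lambda}:\ \deg p\le2,\ \kappa\in K^m\Big\}.$$

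We solve the following more general problem. We are given a $k$-dimensional, possibly unbounded simplex $S\subseteq\mathbb R^m_+$, on which $L$ is an element of $V$ plus $N$ terms $L_j$. We must maximize $L$ over $S$.

A maximizer is represented as the unique solution of a first-order formula of bounded size, with a bounded number of real parameters. By quantifier elimination, signs of bounded-degree polynomials at a bounded number of such points can be found in $O(1)$ operations. To obtain $L$ and its derivatives along $S$ at such a point, determine the status of the $N$ variables and add their pieces in $V$. This takes $O(N+1)$ operations.

If $k=0$, the problem is trivial. If $N=0$, it has bounded size, and we return the lexicographically smallest maximizer.

Otherwise, apply the cutting theorem to the at most $2N$ breakpoint hyperplanes in the affine hull of $S$. Intersect the result with $S$ and triangulate. This gives $O(1)$ cells, in each of which all but at most $N/2$ terms $L_j$ are given by a single piece. Recursively maximize $L$ over every facet of every cell, and let $\lambda'$ be the best point found.

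The set $U=\{\lambda\in S:L(\lambda)>L(\lambda')\}$ is convex and meets no facet. So it is empty or lies in the relative interior of one cell. By concavity, a cell meets $U$ exactly when it contains both $\lambda'$ and a point $\lambda$ with $\nabla L(\lambda')\cdot(\lambda-\lambda')>0$. We test this condition for each cell.

If no cell qualifies, return $\lambda'$. Otherwise continue in the qualifying cell, after absorbing its single-piece terms into the element of $V$. The operation counts satisfy

$$T_k(N)\le T_k(\lfloor N/2\rfloor)+O\big(T_{k-1}(N)+N\big),$$

so $T_k(N)=O(N+1)$ for fixed $k$.

Start with $S=\mathbb R^m_+$. At the resulting maximizer, the statuses of the variables and the signs of the partial derivatives answer (AS). The sign of $L(\lambda^*)-\tau$ answers (TH). ∎

We can now complete the classification.

**Theorem 3.2.** *Fix $m\ge1$ and a set $K$ with $\{0,1\}\subseteq K\subseteq[0,\infty)$. Consider the instances of (SQPQC) that satisfy Assumptions 1 and 2 and have all ratios $\theta_{ij}/\delta_j$ in $K$.*

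(a) *If $K$ is finite, then (AS) and (TH) can be solved deterministically in $O(n)$ operations.*

(b) *If $K$ is infinite, then every randomized algorithm has cost $\Omega(n\log\log n)$ for (AS) and $\Omega(n\log n)$ for (TH).*

(c) *If $K$ is infinite and $m\ge2$, then every randomized algorithm for (AS) has cost $\Omega(n\log n)$.*

*Proof.* Part (a) is Proposition 3.1.

For $m=1$, part (b) follows from Theorem 2.6 and from Theorem 2.3, applied to the family (2.1) and the set $K\setminus\{0\}$. Converting an instance of that family into the format of (SQPQC1) costs $O(n)$. For larger $m$, append copies of the constraint $-1\le0$.

For (c), take an instance of (SQPQC1) and a threshold $\tau\ne f(y^*)$. In $O(n)$ operations, compute a positive number $Z$ that exceeds $f(y)-\tau$ throughout the box. Consider

$$
\min\ f(y)+z^2\quad\text{s.t.}\quad g(y)\le0,\quad f(y)-z-\tau\le0,\quad l\le y\le u,\quad-1\le z\le Z.
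$$

Assumptions 1 and 2 hold, and the only new curvature ratios are $0$ and $1$. For fixed $y$, the best choice is $z=\max\{0,f(y)-\tau\}$. The resulting objective is strictly increasing in $f(y)$, so the optimal solution has $y=y^*$.

The second constraint is therefore active exactly when $f(y^*)>\tau$. Theorem 2.6 gives the bound for $m=2$, and appending trivial constraints gives it for larger $m$. ∎

## 4 Conclusion

We have determined when the linear-time theorem of Megiddo and Tamir extends to separable convex quadratic constraints. It extends when the curvature ratios come from a finite set. When they range over an infinite set, no algorithm based on rational operations and comparisons achieves linear time, even with one constraint and even with randomization. For resource allocation over a rational family, the aggregation used by the classical linear-time methods is necessary as well as sufficient.

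Two questions remain open. The first is the exact order of (AS) for one constraint, whose cost lies between $n\log\log n$ and $n\sqrt{\log n}$. The second is whether the lower bounds persist when exact square roots are allowed as primitive operations. Our proofs use identities of rational functions far from the valid instances, and they do not cover that model.
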